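\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,cite}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{\bf Theorem}
\newtheorem{assumption}{\bf Assumption}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{\Large\bf A Short Proof of a Data-driven Criterion for Self-triggered Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Li, Wang, Sun, Wang, and Chen that a data-based linear matrix inequality (LMI) yields leader-following consensus under their self-triggering mechanism (STM). We use their LMI, controller, and STM, with two misprinted matrix sizes repaired, and let a follower wait one step where the STM is undefined. The proof consists of two substitutions into quadratic forms. The first shows that a follower can skip a transmission only when its tracking error and its input are zero. The second shows that the network contracts when every follower transmits. The LMI is symmetric exactly when the follower graph is undirected. If a nonsymmetric LMI is admitted as an inequality of quadratic forms, the proof extends to directed follower graphs, provided that the symmetric part of the graph matrix is positive semidefinite or the agents are not open-loop Schur stable. One example shows that this proviso cannot be dropped. Another shows that the local error bound invoked in the original proof does not suffice for consensus.
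\end{abstract}

\section{Introduction}
In a leader-following multi-agent system (MAS), each follower must track a leader using information from its neighbors. Self-triggered control aims to lower the cost of this exchange by letting an agent decide, whenever it transmits, how long it will then stay silent \cite{Heemels2012}. The decision normally rests on a model.

When only noisy data are available, the compatible models can be described by a quadratic matrix inequality and stabilized together \cite{Waarde2022}. A multi-step, or lifted, description was developed in \cite{Wildhagen2023} and used in \cite{Wang2022} to build a self-triggering mechanism (STM) for one plant. Li, Wang, Sun, Wang, and Chen \cite{Li2024} carried this design over to MASs. Their main result, \cite[Thm.~2]{Li2024}, states that a linear matrix inequality (LMI) in the data supplies a gain and a triggering matrix that achieve consensus. A later design based on Petersen's lemma appears in \cite{Li2025}.

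The only proof of \cite[Thm.~2]{Li2024} that we know is the original one. It represents the lifted systems through the dualization lemma, rewrites a model-based triggering condition, and invokes the matrix S-lemma to bound the sampling errors. That bound is then combined with the descriptor method \cite{Fridman2001} and a second S-procedure. We show that no estimate of the sampling errors is needed. Our contributions are the following.
\begin{enumerate}
\item We prove \cite[Thm.~2]{Li2024}, read as in Remark~\ref{rmk:read}, by two substitutions, and obtain an exponential rate. The proof calls on no lemma of \cite{Li2024} and no outside theorem. Its new ingredient is that the STM skips transmissions only at zero tracking error and zero input.
\item For a directed follower graph the matrix in the LMI is not symmetric. Reading the LMI as an inequality of quadratic forms, we prove consensus if the symmetric part of the graph matrix is positive semidefinite or if the open-loop dynamics are not Schur stable. We give a counterexample in the remaining case.
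\item We show that the LMI and the local error bound of \cite{Li2024} together do not imply consensus, even for an undirected follower graph. The shorter proof therefore also closes a gap in the original one.
\end{enumerate}

Section~\ref{sec:pre} recalls the setting, Section~\ref{sec:main} contains the proof, Section~\ref{sec:ex} presents the two counterexamples, and Section~\ref{sec:con} concludes. The proof does not depend on Section~\ref{sec:ex}.

\emph{Notation.} We write $\col(\cdot)$ for vertical stacking, ${\rm Sym}\{X\}:=X+X^\top$, and $X[a,b]:=\col(a,b)^\top X\col(a,b)$. On a network vector $a=\col(a_1,\ldots,a_N)$, an agent-level matrix $X$ acts as $I_N\otimes X$, and the graph matrix $\HH$ acts as $\HH\otimes I$. These actions commute. We put $\langle a,b\rangle_X:=\sum_j a_j^\top Xb_j$ and $\|a\|_X^2:=\langle a,a\rangle_X$, also for a single block, and omit $X=I$. A matrix is Schur if its spectral radius is less than one.

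\section{Preliminaries and Problem Formulation}\label{sec:pre}
The setting is that of \cite{Li2024}. All references to that paper are to its arXiv version.

\subsection{Graph theory}
Follower $i\in\{1,\ldots,N\}$ hears agent $j\ne i$ with weight $a_{ij}\geq0$, where $j=0$ is the leader. The matrix $\HH\in\mathbb R^{N\times N}$ has diagonal entries $\sum_{j\ne i}a_{ij}$, with $j=0$ included, and off-diagonal entries $-a_{ij}$. The follower graph is undirected if $\HH=\HH^\top$. In that case
\begin{equation}\label{eq:psd}
v^\top\HH v=\sum_i a_{i0}v_i^2+\sum_{1\le i<j}a_{ij}(v_i-v_j)^2\geq0 .
\end{equation}

\begin{assumption}[Topology]\label{as:graph}
Only some followers hear the leader, and every follower can be reached from the leader by a directed path.
\end{assumption}

\subsection{Distributed self-triggered control}
The agents obey $x_0(t+1)=Ax_0(t)$ and $x_i(t+1)=Ax_i(t)+Bu_i(t)$, with states in $\mathbb R^n$ and inputs in $\mathbb R^p$. Let $\delta_i:=x_i-x_0$ and $z_i:=\sum_{j\ne i}a_{ij}(x_i-x_j)$, so that $z=\HH\delta$. Follower $i$ triggers at times $0=t_1^i<t_2^i<\cdots$ and holds its input in between:
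\begin{equation}\label{eq:loop}
\begin{aligned}
\delta_i(t+1)&=A\delta_i(t)+Bu_i(t),\\
u_i(t)&=Kz_i(t_k^i),\qquad t_k^i\leq t<t_{k+1}^i .
\end{aligned}
\end{equation}
Consensus means that $\delta(t)\to0$ from every initial state.

\subsection{Pre-collected data}
Each follower records offline a trajectory of
\[
\delta_i(T+1)=A_{\rm tr}\delta_i(T)+B_{\rm tr}u_i(T)+Ew_i(T),
\]
where $E$ is known and has full column rank, while $A_{\rm tr}$, $B_{\rm tr}$, and $w_i$ are unknown. Fix $\rho$ and $\bar s>1$. For $1\leq s\leq\bar s$, let $Z_i^s$ and $\Delta_{i+}^s$ have the columns
\[
\col\big(\delta_i(T),u_i(T),\ldots,u_i(T+s-1)\big)\quad\text{and}\quad\delta_i(T+s),
\]
respectively, for $0\le T<\rho$. Then
\begin{equation}\label{eq:data}
\Delta_{i+}^s=C^sZ_i^s+E^sW_i^s,
\end{equation}
where $C^s:=[A_{\rm tr}^s\ \ A_{\rm tr}^{s-1}B_{\rm tr}\ \cdots\ B_{\rm tr}]$, $E^1:=E$, $E^s:=I$ for $s>1$, and $W_i^s$ is the accumulated noise.

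\begin{assumption}[Noise bounds]\label{as:noise}
Symmetric matrices $\Pi$ and $\Pi^s$ are given, with leading $\rho\times\rho$ blocks $Q_d\prec0$ and $Q_d^s\prec0$, such that for all $i$ and $s$
\[
[W_i^1\ \ I]\,\Pi\,[W_i^1\ \ I]^\top\succeq0,\quad
[W_i^s\ \ I]\,\Pi^s\,[W_i^s\ \ I]^\top\succeq0 .
\]
\end{assumption}

Define
\[
D_i^s:=\begin{bmatrix}-Z_i^s&0\\ \Delta_{i+}^s&E^s\end{bmatrix},\qquad
\begin{aligned}\Theta_i&:=D_i^1\Pi(D_i^1)^\top,\\ \Theta_i^s&:=D_i^s\Pi^s(D_i^s)^\top,\end{aligned}
\]
and the set of models compatible with the data,
\[
\Sigma_i:=\big\{[A\ B]\ \big|\ [A\ B\ I]\,\Theta_i\,[A\ B\ I]^\top\succeq0\big\}.
\]
It contains $C^1=[A_{\rm tr}\ B_{\rm tr}]$, because $[C^1\ I]D_i^1=E[W_i^1\ I]$.

\begin{assumption}[Rich data]\label{as:rank}
Every $\Theta_i^s$ is nonsingular.
\end{assumption}

These are Assumptions 1--4 of \cite{Li2024}, with the two noise bounds listed together.

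\section{Distributed Data-driven Self-triggered Control}\label{sec:main}

\subsection{The data-driven STM}
Fix $\sigma>0$ and matrices $\Phi\succ0$ and $M\succ0$. At time $t_k^i$, follower $i$ forms $v:=\col(\delta_i,Kz_i,\ldots,Kz_i)\in\mathbb R^{n+sp}$ from its current $\delta_i$ and $z_i$. The length $s\in\{1,\ldots,\bar s\}$ \emph{passes} if the matrix $\mathcal F_i-\alpha\mathcal Q_i^s$ of \cite[(FQ), (24)]{Li2024} is positive semidefinite for some $\alpha>0$. Written out, this means that
\begin{multline}\label{eq:test}
-\|y-\tau\delta_i\|_\Phi^2+\alpha\,(\Theta_i^s)^{-1}[\tau v,-y]\\
+\tilde\tau^2\big(\sigma\|z_i\|_\Phi^2-\alpha\|v\|_M^2\big)\geq0
\end{multline}
for all $y\in\mathbb R^n$ and $\tau,\tilde\tau\in\mathbb R$. The STM \cite[(27)]{Li2024} is
\begin{equation}\label{eq:stm}
t_{k+1}^i=t_k^i+\max\big(\{1\}\cup\{s\mid s\text{ passes}\}\big).
\end{equation}

\begin{lemma}[Silent followers]\label{lem:stm}
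Under Assumptions \ref{as:noise} and \ref{as:rank}, if some $s$ passes at $t_k^i$, then $\delta_i(t_k^i)=0$ and $Kz_i(t_k^i)=0$.
\end{lemma}

\begin{proof}
Since $\Theta_i^s$ is nonsingular, $D_i^s$ has full row rank, and so does $Z_i^s$. Hence the leading block $X:=Z_i^sQ_d^s(Z_i^s)^\top$ of $\Theta_i^s$ is negative definite. Put $\xi:=X^{-1}v$, and define $y$ by $\Theta_i^s\col(\xi,0)=\col(v,-y)$. With $\tau=1$ and $\tilde\tau=0$, inequality \eqref{eq:test} reads
\[
-\|y-\delta_i\|_\Phi^2+\alpha\,\xi^\top X\xi\geq0 .
\]
Thus $\xi=0$, and so $v=0$.
\end{proof}

\subsection{Data-driven stability analysis and controller design}
Given $\sigma>0$ and $\epsilon\in\mathbb R$, the LMI of \cite[Thm.~2]{Li2024} has the unknowns $\beta>0$, $P\succ0$, $\bar\Phi\succ0$, $G$, and $K_G$. It is printed as
\begin{equation}\label{eq:lmi}
\begin{bmatrix}0&\mathcal T\\ \mathcal T^\top&\Omega+\Psi\end{bmatrix}+\beta(I_N\otimes\widetilde\Theta_i)\prec0,
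\end{equation}
where $L_1,L_2,L_3$ select the three parts of a vector $(a,b,c)$, $\mathcal R:=(L_1+\epsilon L_2)^\top$, and
\begin{align*}
\mathcal T&:=\col(I_N\otimes GL_1,\ \HH\otimes K_GL_3),\\
\widetilde\Theta_i&:=\diag(I,\mathcal R)\,\Theta_i\diag(I,\mathcal R)^\top,\\
\Omega&:=L_2^\top(I_N\otimes P)L_2-L_1^\top(I_N\otimes P)L_1,\\
\Psi&:=-{\rm Sym}\{I_N\otimes\mathcal RGL_2\}+\sigma L_3^\top(\HH\otimes\bar\Phi)L_3\\
&\qquad-(L_3-L_1)^\top(I_N\otimes\bar\Phi)(L_3-L_1).
\end{align*}
Give follower $j$ the variables $q_j\in\mathbb R^{n+p}$ and $a_j,b_j,c_j\in\mathbb R^n$, and put $r:=a+\epsilon b$. The quadratic form of the matrix in \eqref{eq:lmi} is
\begin{align}
\Lambda_i:={}&\sum_{j}\Big(2q_j^\top\col\big(Ga_j,K_G(\HH c)_j\big)+\beta\,\Theta_i[q_j,r_j]\Big)\nonumber\\
&-2\langle r,Gb\rangle+\|b\|_P^2-\|a\|_P^2\nonumber\\
&+\sigma\langle c,\HH c\rangle_{\bar\Phi}-\|a-c\|_{\bar\Phi}^2 .\label{eq:form}
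\end{align}
The gain and the triggering matrix are
\begin{equation}\label{eq:design}
K:=K_GG^{-1},\qquad\Phi:=G^{-\top}\bar\Phi G^{-1}.
\end{equation}

\begin{remark}[\emph{Reading of the original statement}]\label{rmk:read}
Four points in \cite{Li2024} have to be made precise.
\begin{enumerate}
\item The STM is undefined there when no length passes. Rule \eqref{eq:stm} then takes the shortest permitted interval, one step.
\item In \cite[Lem.~3]{Li2024} the inverse is printed on $\Pi^s$, whose size does not fit. We invert $\Theta_i^s$, as Assumption~4 and the dualization step of that paper require.
\item The $L_\kappa$ are printed with the size of one agent, but also multiply network matrices. Formula \eqref{eq:form} applies them agent by agent, as the original proof does.
\item Definiteness is defined in \cite{Li2024} for symmetric matrices, and \eqref{eq:lmi} has that meaning in Thm.~\ref{thm:main}. Since \cite{Li2024} also speaks of directed graphs, Thm.~\ref{thm:dir} and Section~\ref{sec:exdir} treat the weaker hypothesis that only the form $\Lambda_i$ is negative definite.
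\end{enumerate}
\end{remark}

\begin{lemma}[One-step estimate]\label{lem:step}
Let Assumption \ref{as:noise} hold, and let the form $\Lambda_i$ be negative definite. Then $G$ is invertible, and there is $\mu\in(0,1)$ such that $V(\delta):=\|G^{-1}\delta\|_P^2$ satisfies
\begin{multline}\label{eq:step}
V(A\delta+BK\HH\bar\delta)\leq(1-\mu)V(\delta)\\
+\|\delta-\bar\delta\|_\Phi^2-\sigma\langle\bar\delta,\HH\bar\delta\rangle_\Phi
\end{multline}
for all $[A\ B]\in\Sigma_i$ and all $\delta,\bar\delta\in\mathbb R^{Nn}$.
\end{lemma}

\begin{proof}
Choose $\mu\in(0,1)$ with $\Lambda_i\leq-\mu\|a\|_P^2$. Let $[A\ B]\in\Sigma_i$, suppose that $Gb=AGa+BK_G\HH c$, and substitute $q_j=[A\ B]^\top r_j$ in \eqref{eq:form}. The terms containing $G$ and $K_G$ cancel, and $\Theta_i[q_j,r_j]\geq0$ by the definition of $\Sigma_i$. Hence
\[
\|b\|_P^2\leq(1-\mu)\|a\|_P^2+\|a-c\|_{\bar\Phi}^2-\sigma\langle c,\HH c\rangle_{\bar\Phi}.
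\]
For $a=c=0$ this says that $Gb=0$ implies $b=0$, so $G$ is invertible. For $a=G^{-1}\delta$ and $c=G^{-1}\bar\delta$ it is \eqref{eq:step}.
\end{proof}

\begin{thm}[Consensus from data]\label{thm:main}
Let Assumptions \ref{as:noise} and \ref{as:rank} hold, and let $\sigma>0$ and $\epsilon\in\mathbb R$. Suppose that $\beta>0$, $P\succ0$, $\bar\Phi\succ0$, $G$, and $K_G$ make the matrix in \eqref{eq:lmi} symmetric negative definite for some $i$. Then \eqref{eq:design} is well defined. Moreover, there is $\mu\in(0,1)$ such that, for every $[A\ B]\in\Sigma_i$ and every initial state, the loop \eqref{eq:loop}, \eqref{eq:stm} satisfies
\begin{equation}\label{eq:rate}
V(\delta(t))\leq(1-\mu)^tV(\delta(0)).
\end{equation}
In particular, it achieves consensus.
\end{thm}

\begin{proof}
Take $V$ and $\mu$ from Lem.~\ref{lem:step}. Every term of \eqref{eq:lmi} other than the one containing $\HH\otimes\bar\Phi$ is symmetric. Hence $\HH=\HH^\top$, and \eqref{eq:psd} gives
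\begin{equation}\label{eq:sign}
\langle\delta,\HH\delta\rangle_\Phi\geq0\quad\text{for all }\delta .
\end{equation}
If follower $j$ triggers at time $t$, then $\delta_j(t+1)$ is the $j$th block of $A\delta(t)+BK\HH\delta(t)$. If it does not, then some length passed at its last triggering time. By Lem.~\ref{lem:stm}, its error was zero then and its input has been zero since, so $\delta_j(t+1)=0$. As $V$ is a sum of nonnegative terms, one for each follower,
\[
V(\delta(t+1))\leq V\big(A\delta(t)+BK\HH\delta(t)\big)\leq(1-\mu)V(\delta(t)).
\]
The last step uses \eqref{eq:step} with $\bar\delta=\delta$, together with \eqref{eq:sign}.
\end{proof}

This proves \cite[Thm.~2]{Li2024}. Assumption~\ref{as:graph} was not used, and the LMI is needed for only one $i$. We now turn to the nonsymmetric reading.

\begin{thm}[Directed follower graphs]\label{thm:dir}
In Thm.~\ref{thm:main}, drop the symmetry and assume only that the form $\Lambda_i$ is negative definite. The conclusions remain true if $\HH+\HH^\top\succeq0$. This condition holds automatically if $\Sigma_i$ contains a pair whose $A$ is not Schur, and in particular if $A_{\rm tr}$ is not Schur.
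\end{thm}

\begin{proof}
Symmetry served only to obtain \eqref{eq:sign}, which also follows from $\HH+\HH^\top\succeq0$. Suppose that this condition fails. The diagonal of $\HH$ is nonnegative, so $N\geq2$, and by continuity some unit vector $v\in\mathbb R^N$ has $v^\top\HH v=0$. Take $\delta=\bar\delta=v\otimes\xi$ in \eqref{eq:step}. The last two terms vanish, and $v\otimes A\xi$ is orthogonal to $\HH v\otimes BK\xi$ in the inner product of $V$. Therefore $\|G^{-1}A\xi\|_P^2\leq(1-\mu)\|G^{-1}\xi\|_P^2$ for all $\xi$, so $A$ is Schur for every $[A\ B]\in\Sigma_i$.
\end{proof}

\subsection{Comparison with the original proof}

\begin{remark}[\emph{What is inherited and what is removed}]
The function $V$ and the multiplier $r$ come from \cite{Li2024,Wang2022}, which follow \cite{Fridman2001}. Lem.~\ref{lem:step} is a condensed form of their computation, and its substitution is the easy direction of the S-procedure; cf.\ \cite{Waarde2022}. It also proves the invertibility of $G$, which \cite{Li2024} assumes. The main saving is that Lem.~\ref{lem:stm} replaces Lemmas 3 and 4 and Theorem 1 of \cite{Li2024}, along with the dualization lemma and the matrix S-lemma behind them. In particular, the lifts of a pair in $\Sigma_i$ need not be compatible with the lifted data.
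\end{remark}

\begin{remark}[\emph{The loop analyzed in the original proof}]\label{rmk:gap}
Let $\bar\delta(t)$ collect the most recently sampled errors. The proof in \cite{Li2024} works from the relations
\begin{equation}\label{eq:orig}
\begin{gathered}
\delta(t+1)=A\delta(t)+BK\HH\bar\delta(t),\\
\|\delta(t)-\bar\delta(t)\|_\Phi^2\leq\sigma\langle\bar\delta(t),\HH\bar\delta(t)\rangle_\Phi .
\end{gathered}
\end{equation}
For any graph and any triggering rule that satisfy \eqref{eq:orig}, Lem.~\ref{lem:step} gives \eqref{eq:rate} at once. Thus the conclusion of that argument is covered as well. However, \eqref{eq:orig} is inferred there from the local bounds
\begin{equation}\label{eq:local}
\|\delta_j(t)-\delta_j(t_k^j)\|_\Phi^2\leq\sigma\|z_j(t_k^j)\|_\Phi^2 .
\end{equation}
Even under synchronous sampling, their sum contains $\HH^\top\HH$ where \eqref{eq:orig} has $\HH$. Section~\ref{sec:exlocal} shows that \eqref{eq:lmi} and \eqref{eq:local} do not imply consensus. Any valid proof must therefore use more about the STM than \eqref{eq:local}.
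\end{remark}

\begin{remark}[\emph{Communication}]
By Lem.~\ref{lem:stm}, a follower with nonzero error transmits at every step. The reason is that the allowance $\sigma\|z_i\|_\Phi^2$ in \eqref{eq:test} multiplies its own variable $\tilde\tau$, and so cannot offset the other terms. This observation concerns the rule as written. We make no claim about the code behind the simulations in \cite{Li2024}.
\end{remark}

\section{Counterexamples}\label{sec:ex}
This section shows that two natural strengthenings of Thm.~\ref{thm:main} are false. To produce data and solutions of the LMI, we use two standard facts.
\begin{itemize}
\item If $(A_{\rm tr},B_{\rm tr})$ is controllable, the noise is zero, and the input Hankel matrix of depth $n+\bar s$ has full row rank, then $Z_i^{\bar s}$ has full row rank; see \cite[Cor.~2]{Willems2005} or \cite[Thm.~1]{Waarde2020}.
\item If a quadratic form $f$ is negative definite on the kernel of a positive semidefinite form $g$, then $f-\kappa g$ is negative definite for all large $\kappa$ \cite{Finsler1937}.
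\end{itemize}

\begin{lemma}[Feasible instances]\label{lem:feas}
Let $A_{\rm tr}=A$, $B_{\rm tr}=I$, and $\bar s>1$. Suppose that $K$ and some $\Phi_0\succeq0$ satisfy
\begin{equation}\label{eq:feas}
\|Aa+K\HH a\|^2+\langle a,\HH a\rangle_{\Phi_0}<\|a\|^2\quad\text{for all }a\ne0 .
\end{equation}
Then there are data satisfying Assumptions \ref{as:noise} and \ref{as:rank}, and parameters with $K_GG^{-1}=K$, such that every $\Lambda_i$ is negative definite and every length passes whenever $\delta_i=0$ and $Kz_i=0$.
\end{lemma}

\begin{proof}
Since \eqref{eq:feas} is strict, we may assume $\Phi_0\succ0$. Give all followers the same noise-free record, with $Z^{\bar s}$, and hence every $Z^s$, of full row rank. Take $E=I$ and $\Pi=\Pi^s=\diag(-I,\nu I)$ with $\nu>0$. By \eqref{eq:data},
\begin{equation}\label{eq:theta}
\Theta^s[q,r]=\nu\|r\|^2-\big\|(Z^s)^\top\big(q-(C^s)^\top r\big)\big\|^2,
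\end{equation}
so both assumptions hold. Put $P=I$, $G=I/\epsilon$, $K_G=K/\epsilon$, and $\bar\Phi=\Phi_0/\sigma$.

Set $\nu=0$ for the moment, and write $d:=Aa+K\HH c$. On the subspace where $q_j=(C^1)^\top r_j$ for all $j$,
\begin{align*}
\Lambda_i={}&\|d\|^2+\langle c,\HH c\rangle_{\Phi_0}-\|a\|^2-\|b-d\|^2\\
&+2\epsilon^{-1}\langle a,d-b\rangle-\sigma^{-1}\|a-c\|_{\Phi_0}^2 .
\end{align*}
By \eqref{eq:feas}, a large $\epsilon$ makes this negative definite where $c=a$. By the second fact above, a small $\sigma$ makes it negative definite on the whole subspace. By the same fact and \eqref{eq:theta}, a large $\beta$ makes $\Lambda_i$ negative definite everywhere. This persists for small $\nu>0$.

Finally, \eqref{eq:theta} gives $(\Theta^s)^{-1}[0,-y]=\|y\|^2/\nu$. Hence \eqref{eq:test} holds for $v=0$ once $\alpha I\succeq\nu\Phi$.
\end{proof}

\subsection{The local error bound does not suffice}\label{sec:exlocal}
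Take $n=p=1$, $A=B=1$, $\bar s=3$, and
\[
\HH_0=\begin{bmatrix}2&-1\\-1&1\end{bmatrix}.
\]
The eigenvalues $(3\pm\sqrt5)/2$ of $\HH_0$ lie in $(0,3)$. Thus \eqref{eq:feas} holds with gain $-1/3$ and $\Phi_0=0$, and Lem.~\ref{lem:feas} solves \eqref{eq:lmi} for some $\sigma=\sigma_0$. For $\kappa>1/\sigma_0$, replace $(\HH_0,K_G,\sigma_0)$ by $(\kappa\HH_0,K_G/\kappa,\sigma_0/\kappa)$. The LMI is unchanged, Assumptions \ref{as:graph}--\ref{as:rank} hold, and now $K=-1/(3\kappa)$ and $\sigma=\sigma_0/\kappa$.

Let both followers trigger at every third step. For $0\le s\leq3$,
\[
|\delta_j(3k+s)-\delta_j(3k)|^2=\frac{s^2}{9\kappa^2}|z_j(3k)|^2\leq\sigma|z_j(3k)|^2,
\]
so \eqref{eq:local} holds throughout. Yet $\delta(3k+3)=(I-\HH_0)\delta(3k)$, and $I-\HH_0$ has the eigenvalue $-(1+\sqrt5)/2$. Consensus fails.

\subsection{The proviso for directed graphs cannot be dropped}\label{sec:exdir}
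We construct a system that satisfies Assumptions \ref{as:graph}--\ref{as:rank}, has every $\Lambda_i$ negative definite, and diverges under \eqref{eq:loop}, \eqref{eq:stm}. In it, a growing pulse circles a ring while the followers away from the pulse stay silent.

\emph{The graph.} Let $m\geq2$ be an integer, $\eta:=1/(m+1)$, and $\bar s:=\eta^{-2}$. Arrange the followers in six layers, indexed by $l$ modulo $6$, of sizes
\[
(N_1,\ldots,N_6)=(m,m^3,m^5,m^4,m^2,1).
\]
Put $h_l=\eta$ for $l=1,2,3$ and $h_l=1-\eta=m\eta$ for $l=4,5,6$. Put $\omega_l=h_l$, except that $\omega_6=h_6/2$. Each follower in layer $l$ hears each follower in layer $l-1$ with weight $\omega_l/N_{l-1}$. The follower in layer $6$ also hears the leader, with weight $h_6/2$. Assumption~\ref{as:graph} holds.

The diagonal blocks of $\HH$ are $h_lI$, and the block $(l,l-1)$ has norm
\[
\omega_l\sqrt{N_l/N_{l-1}}\leq\sqrt{(1-h_l)(1-h_{l-1})}=:\chi_l .
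\]
By the Cauchy--Schwarz inequality,
\[
|y^\top\HH x|\leq\sum_l\|y_l\|\big(h_l\|x_l\|+\chi_l\|x_{l-1}\|\big)\leq\|y\|\,\|x\|,
\]
so $\|\HH\|\leq1$.

\emph{The agents.} Define
\begin{align*}
g_l(\lambda)&:=1-\eta^2-\eta\lambda,&\phi_l&:=2\eta(1-\eta^2)&&(l\leq3),\\
g_l(\lambda)&:=1-\eta^2-\eta(1-\lambda),&\phi_l&:=0&&(l\geq4).
\end{align*}
Then $g_l(h_l)=1-2\eta^2=:\gamma$ and $g_l(1-h_l)=1-\eta$. Also
\begin{equation}\label{eq:g}
\|g_l(\HH)x\|^2+\phi_l\,x^\top\HH x<\|x\|^2\quad\text{for }x\neq0 .
\end{equation}
Indeed, for $l\leq3$ the left side is $(1-\eta^2)^2\|x\|^2+\eta^2\|\HH x\|^2$, and for $l\geq4$ we have $\|g_l(\HH)\|\leq1-\eta^2$.

Let the state of an agent consist of $6\bar s$ cyclically ordered cells, each a vector in $\mathbb R^2$, divided into six consecutive groups of $\bar s$ cells. Take $B=I$, and define $A$ and $K$ by the action of $A+\lambda K$ for scalar $\lambda$. It multiplies each cell of group $l$ by $\diag(g_l(\lambda),\gamma)$ and moves the result to the next cell. On leaving the last cell of a group, the result is further multiplied by
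\[
J:=\frac12\begin{bmatrix}1&-1\\1&-1\end{bmatrix},\qquad\|J\|=1 .
\]
By \eqref{eq:g}, condition \eqref{eq:feas} holds with $\Phi_0$ equal to $\diag(\phi_l,0)$ on each cell of group $l$. Take the data and parameters from Lem.~\ref{lem:feas}.

\emph{The trajectory.} Suppose that at some time all followers trigger, that the error of each follower in layer $l$ has $\theta\col(1,1)\neq0$ in the first cell of group $l$, and that all other entries of $\delta$ vanish. This can be arranged at $t=0$. Outside layers $l$ and $l+1$ we have $\delta_j=z_j=0$. Those followers stay at zero and next trigger after exactly $\bar s$ steps.

After $s<\bar s$ steps, the occupied cell contains $\theta\gamma^s\col(1,1)$ in layer $l$ and $\theta\col(y_s,0)$ in layer $l+1$, where
\[
y_0=0,\qquad y_{s+1}=g_l(h_{l+1})\,y_s\pm\eta\,\omega_{l+1}\gamma^s,
\]
and the sign depends only on $l$. This follows by induction, since Lem.~\ref{lem:stm} makes both layers trigger at every step: their errors are nonzero, except in layer $l+1$ at $s=0$, where $Kz_j\neq0$.

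At step $\bar s$, the matrix $J$ annihilates the pulse in layer $l$. The starting configuration recurs, with $l+1$ in place of $l$ and $\theta y_{\bar s}/2$ in place of $\theta$. Here
\[
|y_{\bar s}|=\eta\,\omega_{l+1}\sum_{s=0}^{\bar s-1}g_l(h_{l+1})^s\gamma^{\bar s-1-s}.
\]
Since $\bar s\geq9$, we have $\gamma^{\bar s}=(1-2/\bar s)^{\bar s}\geq1/10$ and $(1-\eta)^{\bar s}\leq1/2$. Hence $|y_{\bar s}|\geq\omega_{l+1}/(10\eta)$ for the four values of $l$ with $h_{l+1}=h_l$, and $|y_{\bar s}|\geq\omega_{l+1}/20$ for the other two. As $\prod_l\omega_l=\eta^3(1-\eta)^3/2$, one circuit multiplies $|\theta|$ by at least
\[
\frac{(1-\eta)^3}{2^7\cdot10^4\cdot20^2\,\eta}.
\]
This exceeds $1$ for $m=10^9$, so $\delta(t)$ is unbounded.

\section{Conclusions}\label{sec:con}
Read as in Remark~\ref{rmk:read}, the consensus theorem of \cite{Li2024} follows from two facts: silent followers have zero error, and a step in which all followers transmit is a contraction. Each fact takes one substitution. The argument extends to directed follower graphs when $\HH+\HH^\top\succeq0$ or the open loop is not Schur stable, and the conclusion can fail otherwise. An STM that saves transmissions at nonzero error would need a different test. Lem.~\ref{lem:step} applies to any such design that enforces \eqref{eq:orig}.

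\end{document}
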